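# A short proof of the description of the reverse polar of a split polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadoux showed that the reverse polar of a split polyhedron with two nonempty sides, taken at a point of the relaxation lying strictly between them, is the intersection of two translated cones. Each cone has $m+1$ explicit generators, where $m$ is the number of constraints. We prove this by one induction and one substitution, without quoting any result on polyhedra, separation or duality. The same induction gives his formula for the reverse polar of a nonempty polyhedron not containing the origin. Full dimensionality, which he assumes in both results, is not needed.

**Key-words:** integer programming, split cuts, reverse polar, Farkas' lemma.

## Introduction

A cutting-plane method for a mixed integer program repeatedly looks for an inequality that holds on a convex set $Q$ containing the feasible points, and fails at the current solution of a relaxation. With that solution as origin $O$, such an inequality can be scaled to read $d\cdot x\le -1$. The admissible vectors $d$ form the reverse polar $Q^-$.

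This set is used in [1] to study disjunctive cuts, and in [6] its extreme points are related to the facets of $Q$. Building on [6], Cadoux [5] gives explicit generators of $Q^-$, first for a polyhedron defined by inequalities (Theorem 4.4), then for a split polyhedron (Theorem 5.1). The latter is the new description announced in his abstract, and is our main target. Another well-known approach describes $Q^-$ through linear programming multipliers; see [1] and, for Benders cuts, [4].

Our idea is to work inside a hyperplane $P\cdot x=-1$ bounding the split. There the constant $1$ is a linear function, so an identity between affine functions becomes an identity between vectors, in which Cadoux's generators appear directly. The identity needed is the classical affine form of Farkas' lemma. We prove it in full, by an induction whose pattern is borrowed from Bartl [3] and Seidel [12]. What we offer is the resulting short and complete route to the two theorems.

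Section 1 fixes the notation. Section 2 contains the induction and treats a polyhedron defined by inequalities. Section 3 treats split polyhedra and compares the argument with earlier ones. **The whole proof of the main theorem consists of equation (1), Lemma 2.1 and the proof of Theorem 3.1.** Section 4 is a complement, which recovers the results of [5] on the deepest cut and on the projection algorithm over a compact convex set.

## 1 The reverse polar

We write $x\cdot y$ for the scalar product of $\mathbb R^n$. The set $\operatorname{cone}(G)$ consists of the nonnegative linear combinations of elements of $G$. The rows of a system $Ax\le b$ are written $a_j\cdot x\le b_j$, $j=1,\dots,m$.

**Definition (Reverse polar).** For $S\subset\mathbb R^n$, set
$$S^-:=\{d\in\mathbb R^n\ ;\ d\cdot x\le -1\text{ for all }x\in S\}.$$

The set $\{x\,;\,d\cdot x\le-1\}$ is closed and convex. It therefore contains two sets $S_0,S_1$ exactly when it contains the closed convex hull of their union:
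$$\big(\overline{\operatorname{conv}}(S_0\cup S_1)\big)^-=S_0^-\cap S_1^-. \tag{1}$$
The same is true without the closure.

## 2 Polyhedra given by inequalities

### 2.1 Removing one constraint at a time

A constraint can either be dropped or be turned into an equation. To allow the second move, we let the ambient space be any affine subspace.

**Lemma 2.1.** *Let $L$ be an affine subspace of $\mathbb R^n$, let $S=\{x\in L\,;\,Ax\le b\}$ be nonempty, and let $d\in S^-$. There exist $\lambda\ge1$ and $u_1,\dots,u_m\ge0$ such that*
$$d\cdot x+\lambda=\sum_{j=1}^m u_j\,(a_j\cdot x-b_j)\qquad\text{for all }x\in L. \tag{2}$$

**Proof.** Write $g_j(x)=a_j\cdot x-b_j$. We use induction on $m$, for all $L$ at once. If $m=0$, then $d\cdot x$ is bounded above by $-1$ on the affine space $L$, so it equals a constant $-\lambda\le-1$ there.

Let $m\ge1$. If the first $m-1$ constraints already imply $d\cdot x\le-1$ on $L$, apply the induction hypothesis and take $u_m=0$.

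Otherwise some $z\in L$ satisfies these $m-1$ constraints and $d\cdot z>-1$. Then $z\notin S$, so $g_m(z)>0$. On a segment joining $z$ to a point of $S$, the first $m-1$ constraints hold throughout and $g_m$ vanishes somewhere. Thus $L'=\{x\in L\,;\,g_m(x)=0\}$ is a hyperplane of $L$, in which these constraints define a nonempty subset of $S$. By induction, there are $\lambda\ge1$ and $u_1,\dots,u_{m-1}\ge0$ such that
$$h(x):=d\cdot x+\lambda-\sum_{j<m}u_j\,g_j(x)$$
vanishes on $L'$. Since $h(z)\ge d\cdot z+1>0$, the number $u_m:=h(z)/g_m(z)$ is positive. The affine functions $h$ and $u_mg_m$ agree on the hyperplane $L'$ and at $z\notin L'$, hence on all of $L$. ∎

**Remark.** The statement is the affine form of Farkas' lemma [11, Chapter 7]. The dichotomy on the last constraint is the one used in [3] for homogeneous systems, and recursion inside the hyperplane of a violated constraint is the step of the algorithm in [12].

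### 2.2 Generators of the reverse polar

Taking $L=\mathbb R^n$ gives the description of a general polyhedron's reverse polar.

**Theorem 2.2.** *Let $Q=\{x\,;\,Ax\le b\}$ be nonempty, with $O\notin Q$. Let $I=\{i\,;\,b_i<0\}$, and $P_i=-a_i/b_i$ for $i\in I$. Then*
$$Q^-=\operatorname{conv}(P_i\,;\,i\in I)+\operatorname{cone}(G),$$
*where $G$ consists of the $P_i$ $(i\in I)$ and the $a_j+b_jP_i$ $(i\in I,\ j\notin I)$.*

**Proof.** For $x\in Q$, $i\in I$ and $j\notin I$, we have $P_i\cdot x\le-1$ and $(a_j+b_jP_i)\cdot x\le b_j-b_j=0$. This gives the inclusion $\supset$.

Conversely, let $d\in Q^-$. Lemma 2.1 gives $u\ge0$ with $d=\sum_j u_ja_j$ and $\lambda=-\sum_j u_jb_j\ge1$. The weights $w_i=-u_ib_i$ $(i\in I)$ are nonnegative, and their sum is at least $\lambda$. Let $P$ be the barycenter of the $P_i$ with these weights, so that
$$\sum_{i\in I}u_i(a_i+b_iP)=\sum_{i\in I}w_i(P_i-P)=0.$$
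Then
$$d=\lambda P+\sum_{j=1}^m u_j(a_j+b_jP)=P+(\lambda-1)P+\sum_{j\notin I}u_j(a_j+b_jP).$$
This is the required form, because $P$ and the $a_j+b_jP$ $(j\notin I)$ are convex combinations of elements of $G$. ∎

**Remark.** The cone in [5, Theorem 4.4] is generated by the $a_i$ with $b_i\le0$ and the $b_ja_i-b_ia_j$ with $b_i<0<b_j$. Up to positive factors these are exactly the elements of $G$. Indeed, for $i\in I$,
$$a_i=|b_i|\,P_i,\qquad b_ja_i-b_ia_j=|b_i|\,(a_j+b_jP_i),$$
while $a_j+b_jP_i=a_j$ if $b_j=0$. Theorem 2.2 is therefore that theorem, without the assumption of full dimension. Combining rows whose right-hand sides have opposite signs is the usual step of the double description method [10].

## 3 Application to split disjunctions

### 3.1 The main theorem

Let $R=\{x\,;\,Ax\le b\}$ be a relaxation described by $m$ inequalities. As in [5], the point of $R$ to be separated is taken as the origin, so that $b\ge0$. For $(\pi,\pi_0)\in\mathbb R^n\times\mathbb R$, put
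$$Q_0=\{x\in R\,;\,\pi\cdot x\le\pi_0\},\qquad Q_1=\{x\in R\,;\,\pi\cdot x\ge\pi_0+1\},\qquad Q=\overline{\operatorname{conv}}(Q_0\cup Q_1).$$
The hypothesis $O\notin Q$ made in [5] implies that $O$ lies in neither $Q_0$ nor $Q_1$, that is, $-1<\pi_0<0$. Only this consequence is needed.

**Theorem 3.1 (Reverse polar of a split polyhedron).** *Assume $b\ge0$ and $-1<\pi_0<0$. For $i=0,1$, let*
$$P_i=-\frac{\pi}{\pi_0+i},\qquad K_i=\operatorname{cone}(P_i,\ a_1+b_1P_i,\ \dots,\ a_m+b_mP_i).$$
*If $Q_i\neq\emptyset$, then $Q_i^-=P_i+K_i$. In particular, if $Q_0$ and $Q_1$ are both nonempty,*
$$Q^-=(P_0+K_0)\cap(P_1+K_1). \tag{3}$$

**Proof.** Write $P=P_i$, so that $Q_i=\{x\in R\,;\,P\cdot x\le-1\}$. On $Q_i$ we have $P\cdot x\le-1$ and $(a_j+b_jP)\cdot x\le b_j-b_j=0$. Hence $P+K_i\subset Q_i^-$.

Conversely, let $d\in Q_i^-$ and $L=\{x\,;\,P\cdot x=-1\}$. A segment from $O$ to a point of $Q_i$ lies in $R$ and meets $L$. So $R\cap L$ is a nonempty subset of $Q_i$, and Lemma 2.1 applies. Substituting $1=-P\cdot x$ in (2) gives
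$$(d-\lambda P)\cdot x=\sum_{j=1}^m u_j(a_j+b_jP)\cdot x\qquad\text{for all }x\in L.$$
The hyperplane $L$ misses the origin, so it spans $\mathbb R^n$. Therefore
$$d=P+(\lambda-1)P+\sum_{j=1}^m u_j(a_j+b_jP)\in P+K_i.$$
Finally, (3) follows from (1). ∎

**Remark.** In the system defining $Q_i$, only the splitting inequality has a negative right-hand side. The $m+1$ generators of $K_i$ thus form the set $G$ of Theorem 2.2 for this system, and are those of [5, Theorem 5.1] up to positive factors. Formula (3) is equation (25) of [5]. The last member of that equation omits the translations $P_i$; this is a misprint, since $O\notin Q^-$.

**Example.** Let $R$ be the triangle with $a_1=(1,1)$, $a_2=(-1,1)$, $a_3=(0,-1)$ and $b=(0,0,1)$. For $\pi=(1,0)$ and $\pi_0=-1/2$, we get $P_0=(2,0)$ and $P_1=(-2,0)$. The point $(0,2)=P_0+2a_2=P_1+2a_1$ lies in both translated cones. It corresponds to the split cut $x_2\le-1/2$.

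### 3.2 Comparison with earlier proofs

The proof in [5] passes through its Theorem 4.4, which relies on six results:

- the correspondence between facets and irredundant inequalities, quoted from [11];
- the correspondence between facets and extreme points of the reverse polar, quoted from [6];
- the description of the normal cone by multipliers, also quoted from [6];
- an enumeration of the extreme rays of $\{u\ge0\,;\,b\cdot u\le0\}$;
- the identification of the normal cone with the recession cone of the reverse polar;
- the decomposition of a pointed polyhedron into extreme points and recession cone.

None of these is used above.

The multiplier approach of [1, 4] is brief when linear programming duality is quoted. Written out in full, it reaches Theorem 3.1 in three stages. One first proves the homogeneous Farkas lemma, by induction [3] or by closedness of finitely generated cones and projection [8]. One then passes to the affine form, usually by adding a variable and treating recession directions separately. Last, one converts the multipliers into generators. Here Lemma 2.1 is about as long as the first stage alone, the second stage disappears, and the third is the substitution $1=-P\cdot x$.

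Some argument as strong as the first stage is unavoidable, because Theorem 3.1 contains Farkas' lemma:
$$\text{if }c\cdot x\le0\text{ whenever }v_1\cdot x\le0,\dots,v_k\cdot x\le0,\text{ then }c\in\operatorname{cone}(v_1,\dots,v_k). \tag{4}$$
To see this, take $R=\{(x,t)\,;\,v_j\cdot x\le0\text{ for all }j\}$, $\pi=(0,1)$ and $\pi_0=-1/2$. Then $(c,2)\in Q_0^-=P_0+K_0$, and the $x$-components give (4).

### 3.3 When one side is empty

Section 6.3 of [5] observes that the right-hand side of (3) still yields valid cuts when one side of the split is empty. In fact it yields all of them. This parallels the treatment of empty terms through recession cones in [2].

**Corollary 3.2.** *If $b\ge0$, $-1<\pi_0<0$ and at least one of $Q_0,Q_1$ is nonempty, then (3) holds.*

**Proof.** By Theorem 3.1 and symmetry, we may assume $Q_0=\emptyset\ne Q_1$. Let $x$ have a nonpositive scalar product with every generator of $K_0$. If $P_0\cdot x<0$, then $x/|P_0\cdot x|\in Q_0$, which is impossible. So $-P_0\cdot x\le0$, and (4) gives $-P_0\in K_0$. Thus $K_0$ contains the line $\mathbb R\pi$, and hence every $a_j$. It follows that
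$$P_0+K_0=K_0\supset P_1+K_1=Q_1^-=Q^-.\qquad ∎$$

## 4 Deep cuts and projections

For completeness we prove the other results announced in the abstract of [5]. Besides Lemma 2.1, we use one standard fact [7]. A nonempty closed convex set $C$ has a unique point of least norm, called the projection of $O$ onto $C$, and $c^*\in C$ is that point if and only if
$$c^*\cdot c\ge\|c^*\|^2\qquad\text{for all }c\in C. \tag{5}$$

### 4.1 The deepest cut

The depth of a hyperplane separating $O$ from $Q$ is its distance from $O$. The next statement gathers Theorems 2.3 and 2.5 of [5] and the criterion discussed after them.

**Theorem 4.1.** *Let $Q$ be nonempty, closed and convex, with $O\notin Q$. Let $q^*$ be the projection of $O$ onto $Q$, and $d^*=-q^*/\|q^*\|^2$.*

1. *The vector $d^*$ is the projection of $O$ onto $Q^-$, and $d^*\cdot x=-1$ is the unique deepest separating hyperplane.*
2. *For $d_1,\dots,d_k\in Q^-$, the inequalities $d_j\cdot x\le-1$ together imply $d^*\cdot x\le-1$ if and only if $d^*\in\operatorname{conv}(d_1,\dots,d_k)$.*

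**Proof.** By (5), $d^*\in Q^-$. For $d\in Q^-$, the inequality $d\cdot q^*\le-1$ reads $d\cdot d^*\ge\|d^*\|^2$, which is (5) for the closed convex set $Q^-$. The separating hyperplanes of positive depth are the hyperplanes $d\cdot x=-1$ with $d\in Q^-$, and their depth is $1/\|d\|$. This proves 1.

In 2, sufficiency is clear. For necessity, apply Lemma 2.1 with $L=\mathbb R^n$ to the system $d_j\cdot x\le-1$, whose solution set contains $Q$. It gives $u\ge0$ with $d^*=\sum u_jd_j$ and $\lambda=\sum u_j\ge1$. Then $d^*/\lambda\in\operatorname{conv}(d_1,\dots,d_k)\subset Q^-$, and the minimality of $\|d^*\|$ forces $\lambda=1$. ∎

Applied to facet-defining cuts, part 2 is the decomposability criterion of [5, Section 2.3].

### 4.2 Convergence of successive projections

The following is Theorem 3.2 of [5]. We prove it by the compactness argument familiar from Kelley's method [9].

**Theorem 4.2.** *Let $C$ be compact and convex, and let $d_1\in C$. For $k\ge1$, let $p_k$ be the projection of $O$ onto $\operatorname{conv}(d_1,\dots,d_k)$, and let $d_{k+1}$ minimize $d\mapsto p_k\cdot d$ over $C$. Then $p_k$ converges to the projection $c^*$ of $O$ onto $C$.*

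**Proof.** For every $j\le k$,
$$\|p_k-c^*\|^2\le p_k\cdot(p_k-c^*)\le p_k\cdot(d_j-d_{k+1})\le\|d_1\|\,\|d_j-d_{k+1}\|.$$
The first inequality is (5) for $c^*$. The second uses (5) for $p_k$ and the choice of $d_{k+1}$. The third uses $\|p_k\|\le\|d_1\|$.

If $\|p_k-c^*\|\ge\varepsilon>0$ for infinitely many $k$, then $d_1\ne0$ and the corresponding points $d_{k+1}$ are at mutual distance at least $\varepsilon^2/\|d_1\|$. This contradicts the compactness of $C$. ∎

## Conclusion

The description of the reverse polar of a split polyhedron follows from a single induction on the constraints, carried out in each hyperplane bounding the split. Carried out in the whole space, the same induction describes the reverse polar of any nonempty polyhedron not containing the origin. The argument never refers to facets or extreme points, so it needs no assumption on the dimension. Formula (3) also remains exact when one of the two sides is empty.
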